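# A SHORT PROOF OF ROBERT'S LIMIT THEOREM FOR BLOCK COUNTS OF EXCEEDANCES

Claude

*Autonomous unpublished manuscript*

The cluster size distribution of the extremes of a stationary sequence can be estimated by counting exceedances in disjoint blocks. The asymptotic theory of this method rests on a functional central limit theorem of Robert for the empirical law and the empirical mean of the counts. We give a short proof of that theorem. The counts are decomposed along the order statistics of a block, and each order statistic is coupled with an independent sample. No chaining and no moment inequality for mixing sums is needed. We assume convergence of the cluster size laws at two levels, a bounded moment of order greater than two for the counts, a continuous upper tail, and a strong mixing coefficient that is $o(1/k_n)$ across a gap of smaller order than the block length, where $k_n$ is the number of blocks. All of these follow from Robert's hypotheses. Under an additional bias condition we also obtain the version with estimated thresholds.

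**1. Introduction.** High values of a stationary sequence tend to come in groups, and the number of exceedances of a high level is then approximately compound Poisson. Let $(X_s)_{s\ge1}$ be strictly stationary with distribution function $F$, and put $\bar F=1-F$ and $u_n(\tau)=F^{\leftarrow}(1-\tau/n)$, where $F^{\leftarrow}(y)=\inf\{x:F(x)\ge y\}$. As in [12], we suppose throughout that $n\bar F(u_n(\tau))\to\tau$ for all $\tau>0$. Under the conditions recalled in Section 3, the law of the number of exceedances of $u_n(\tau)$ among $X_1,\dots,X_n$ converges to

$$
p^{(\tau)}(0)=e^{-\theta\tau},\qquad p^{(\tau)}(i)=e^{-\theta\tau}\sum_{j=1}^{i}\frac{(\theta\tau)^j}{j!}\,\pi^{*j}(i),\quad i\ge1. \tag{1.1}
$$

Here $\theta$ is the extremal index and $\pi$ is the limiting cluster size distribution [7].

Robert [12] estimates $p^{(\tau)}$ from the exceedance counts of $k_n$ disjoint blocks and solves (1.1) for $\pi$ and $\theta$. The main result of that paper, Theorem 4.1, gives the joint Gaussian limit of the empirical law and the empirical mean of these counts, as processes in $\tau$. The centered and scaled mean is the tail empirical process. The hard part of the theorem is tightness, because the counts are unbounded and only strong mixing is available. In [12] it is obtained from the Rosenthal-type inequality of Shao and Yu [15], by modifying the proof of Theorem 22.1 in [2] and balancing several exponents. That argument calls for a moment bound on the increments in $\tau$ and for a polynomial mixing rate with exponent greater than 3.

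Related results have been proved by several methods. Rootzén [13] treats the tail empirical process under strong mixing, with conditions close to those of [12]. Under the stronger assumption of absolute regularity, whole blocks can be replaced by independent copies [6, 13]. Berghaus and Bücher [1] apply Robert's theorem and take over its hypotheses. Bücher and Jennessen [3] dispense with the increment condition for bounded functionals of the counts, while keeping a polynomial mixing rate. Dedecker, Kroll, Merlevède and Wendler [4] allow unbounded functions under strong mixing. They consider a fixed function class and a geometric rate, and use a Rosenthal inequality and chaining.

Our proof is based on two observations. The first is the identity

$$
Y=\sum_{i\ge1}1_{\{Y\ge i\}}.
$$

A block contains at least $i$ exceedances exactly when its $i$th largest value exceeds the level. Every process in the theorem is therefore a linear combination of ordinary empirical processes, each involving *one real variable per block*.

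The second is that, for real variables, strong mixing is enough for a useful coupling. If the mixing coefficient is $\alpha$, the empirical process of $k$ such variables can be matched with that of an independent sample so that the mean error at each point is at most $2\sqrt k\,\alpha$. By monotonicity only about $\sqrt k$ points matter, so the total error is governed by $k\alpha$. This quantity is already assumed to vanish for the sake of the finite-dimensional distributions. The same argument bounds the $i$th process by a multiple of $\mathbb P(Y\ge i)^{1/2}$, which is summable in $i$. One lemma thus handles the bounded and the unbounded coordinates together, and neither the increment bound nor the polynomial rate is required.

The individual tools are known. The coupling is the conditional quantile transformation [14], applied to dependent sequences in [5, 9] and [11, Chapter 5]. Summing square roots of probabilities is a familiar device for independent data; see [16] and [17, Section 2.9]. The indicators $1_{\{Y\ge i\}}$ occur in [12], for finitely many $i$, in the treatment of the bounded coordinates. What we add is the combination of these tools in Lemmas 5.2 and 5.3. The finite-dimensional limit is found by the usual method of big and small blocks, and estimated thresholds are handled by Vervaat's inversion argument [18], both as in [12].

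Section 2 introduces the estimators and the associated processes. Section 3 lists the conditions and compares them with those of [12]. The two limit theorems are stated in Section 4, and Section 5 contains all proofs.

**2. Defining the estimators.** Let $(r_n)$ be integers with $r_n\to\infty$ and $r_n=o(n)$, and put $k_n=\lfloor n/r_n\rfloor$. For $1\le j\le k_n$, the $j$th block is $I_j=\{(j-1)r_n+1,\dots,jr_n\}$ and its count is

$$
Y_j(\tau)=\#\{s\in I_j:X_s>u_{r_n}(\tau)\},\qquad \tau>0,
$$

with $Y_j(0)=0$. For a real function $g$ on $\{0,1,2,\dots\}$, let

$$
Z_n^g(\tau)=\frac1{\sqrt{k_n}}\sum_{j=1}^{k_n}\bigl(g(Y_j(\tau))-\mathbb E\,g(Y_j(\tau))\bigr).
$$

We write $e_{i,n}$ for this process when $g=1_{\{i\}}$, and $\bar e_n$ when $g(x)=x$. For a fixed integer $m\ge0$, the object of the main theorem is

$$
E_{m,n}=(e_{0,n},\dots,e_{m,n},\bar e_n).
$$

In practice $u_{r_n}(\tau)$ is replaced by $\hat u_{r_n}(\tau)$, the $(\lfloor k_n\tau\rfloor+1)$th largest of $X_1,\dots,X_{k_nr_n}$. The estimator $\hat p_n^{(\tau)}(i)$ of [12] is the proportion of blocks with exactly $i$ values above $\hat u_{r_n}(\tau)$. Its scaled error is

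$$
\hat e_{i,n}(\tau)=\sqrt{k_n}\,\bigl(\hat p_n^{(\tau)}(i)-p^{(\tau)}(i)\bigr).
$$

**3. Technical conditions.** We first recall the hypotheses of [12]. For two $\sigma$-fields let

$$
\alpha(\mathcal A,\mathcal B)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\mathcal A,\ B\in\mathcal B\}.
$$

Given $\tau_1>\dots>\tau_d>0$, let $\mathcal F_{a,b}$ be generated by the events $\{X_s>u_n(\tau_\nu)\}$ with $a\le s\le b$ and $\nu\le d$. Set

$$
\alpha_{n,l}(\tau_1,\dots,\tau_d)=\max_{1\le t\le n-l}\alpha(\mathcal F_{1,t},\mathcal F_{t+l,n}).
$$

Condition $\Delta$ holds at these levels if $\alpha_{n,l_n}\to0$ for some $l_n=o(n)$. A sequence of positive integers $q_n=o(n)$ is *separating* for them if $nq_n^{-1}\alpha_{n,l_n}\to0$ for some $l_n=o(q_n)$. Finally, put $C_n^{(\tau)}(q)=\#\{s\le q:X_s>u_n(\tau)\}$ and $N_n^{(\tau)}=C_n^{(\tau)}(n)$, so that $Y_1(\tau)=N_{r_n}^{(\tau)}$.

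CONDITION (C0). There are $\theta>0$, $\rho>2$ and a probability $\pi$ on $\{1,2,\dots\}$ with the following properties for every $\tau>0$. Condition $\Delta$ holds at $\tau$, $\mathbb P(N_n^{(\tau)}=0)\to e^{-\theta\tau}$, and

$$
\mathbb P\bigl(C_n^{(\tau)}(q_n)=i\mid C_n^{(\tau)}(q_n)>0\bigr)\to\pi(i),\qquad i\ge1, \tag{C0.a}
$$

along some separating sequence. Furthermore,

$$
\sup_n\mathbb E\bigl[(N_n^{(\tau)})^\rho\bigr]<\infty. \tag{C0.b}
$$

CONDITION (C1). In addition to (C0), for all $\tau_1>\tau_2>0$ Condition $\Delta$ holds at $(\tau_1,\tau_2)$ and, along some separating sequence,

$$
\mathbb P\bigl(C_n^{(\tau_1)}(q_n)=i,\ C_n^{(\tau_2)}(q_n)=j\mid C_n^{(\tau_1)}(q_n)>0\bigr)\to\pi_2^{(\tau_2/\tau_1)}(i,j),
$$

where $\pi_2^{(\tau_2/\tau_1)}$ is a probability on $\{(i,j):i\ge j\ge0,\ i\ge1\}$.

Let $\pi_2^{(1)}(i,j)=\pi(i)1_{\{i=j\}}$. Like [12], we use the classical compound Poisson limit theorem; see [7, Theorem 4.2] and [10, Theorem 2.5 and its proof]. It states that under (C1), for $\tau_1\ge\tau_2>0$,

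$$
(N_n^{(\tau_1)},N_n^{(\tau_2)})\xrightarrow{d}(N^{(\tau_1)},N^{(\tau_2)}), \tag{3.1}
$$

where the limit is compound Poisson with intensity $\theta\tau_1$ and jump law $\pi_2^{(\tau_2/\tau_1)}$. We denote its law by $p_2^{(\tau_1,\tau_2)}$. The margins are given by (1.1), and $p_2^{(\tau_1,\tau_2)}(i,j)=0$ for $i<j$. By (C0.b) and uniform integrability, $N^{(\tau)}$ has mean $\tau$ and finite variance. Condition (C1) enters our proofs only through (3.1) and (C0.b).

CONDITION (C2). For some $r>2$ and for $\phi>0$, there is a constant $D$ such that

$$
\sup_{n\ge1}\mathbb E\bigl[(N_n^{(\tau_1)}-N_n^{(\tau_2)})^r\bigr]\le D(\tau_1-\tau_2),\qquad 0\le\tau_2\le\tau_1\le\phi. \tag{C2.a}
$$

There are $C>0$, $0<\mu<(r-2)\wedge\frac12$ and $\gamma\ge3r/(r-2-\mu)$ such that, for all finite sets of levels and all $l\le n$,

$$
\alpha_{n,l}(\tau_1,\dots,\tau_d)\le\alpha_l:=Cl^{-\gamma}. \tag{C2.b}
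$$

For some sequence $(l_n)$,

$$
l_n=o(r_n^{2/r})\quad\text{and}\quad nr_n^{-1}\alpha_{l_n}\to0. \tag{C2.c}
$$

In place of (C2) we need only the following.

CONDITION (C2′). (a) $F$ is continuous on $(x_0,\infty)$ for some $x_0$ with $F(x_0)<1$.

(b) For every $\phi>0$ there are positive integers $l_n=o(r_n)$ and positive numbers $a_n=o(1/k_n)$ such that

$$
\alpha(\mathcal G_{1,t},\mathcal G_{t+l_n,n})\le a_n,\qquad 1\le t\le n-l_n.
$$

Here $\mathcal G_{a,b}$ is generated by the events $\{X_s>u_{r_n}(\tau)\}$ with $a\le s\le b$ and $0<\tau\le\phi$.

PROPOSITION 3.1. *Condition (C2) implies Condition (C2′).*

Part (b) prescribes no rate of mixing. For any strongly mixing sequence with coefficients $\alpha(l)$, it holds with $l_n=\lceil\sqrt n\,\rceil$ and block length $r_n=\lceil n^{3/4}\vee n\,\alpha(l_n)^{1/2}\rceil$.

The last condition is used only for the estimators $\hat p_n^{(\tau)}$. It concerns the bias

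$$
b_{i,n}(\tau)=\sqrt{k_n}\,\bigl(\mathbb P(Y_1(\tau)=i)-p^{(\tau)}(i)\bigr).
$$

CONDITION (C3). For $0\le i\le m$, $b_{i,n}\to0$ uniformly on compact subsets of $(0,\infty)$.

Condition (C3) in [12] also asks that $\sqrt{k_n}(\tau-r_n\bar F(u_{r_n}(\tau)))\to0$, which is automatic under (C2′). The range of indices is printed there as $1,\dots,m$, but the proof in [12] uses the index $0$ as well, and it cannot be omitted. For example, take i.i.d. uniform variables, $m=0$ and $r_n=\lfloor n^{1/4}\rfloor$. Then $b_{0,n}(\tau)\sim-\sqrt{k_n}\,\tau^2e^{-\tau}/(2r_n)\to-\infty$, and (5.11) below shows that $\hat e_{0,n}$ diverges.

**4. Asymptotic properties.** The symbol $\Rightarrow$ denotes weak convergence in the Skorokhod $J_1$-topology. On $(0,\infty)$ it means, as in [12], convergence of the restrictions to every compact interval. All limits below are continuous, so it is immaterial whether left- or right-continuous versions of the paths are used.

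By Proposition 3.1, the first result contains Theorem 4.1 of [12].

THEOREM 4.1. *Assume (C1) and (C2′). Then $E_{m,n}\Rightarrow E_m$ in $D([0,\phi],\mathbb R^{m+2})$ for every $\phi>0$, and hence in $D((0,\infty),\mathbb R^{m+2})$. The limit $E_m=(e_0,\dots,e_m,\bar e)$ is a centered Gaussian process with continuous paths. For $0<\tau_2\le\tau_1$ and $0\le i,j\le m$,*

$$
\begin{aligned}
\operatorname{cov}(e_i(\tau_1),e_j(\tau_2))&=p_2^{(\tau_1,\tau_2)}(i,j)-p^{(\tau_1)}(i)\,p^{(\tau_2)}(j),\\
\operatorname{cov}(e_i(\tau_1),\bar e(\tau_2))&=\sum_{y=0}^{i}y\,p_2^{(\tau_1,\tau_2)}(i,y)-\tau_2\,p^{(\tau_1)}(i),\\
\operatorname{cov}(\bar e(\tau_1),e_j(\tau_2))&=\sum_{x=j}^{\infty}x\,p_2^{(\tau_1,\tau_2)}(x,j)-\tau_1\,p^{(\tau_2)}(j),\\
\operatorname{cov}(\bar e(\tau_1),\bar e(\tau_2))&=\theta\tau_1\sum_{x\ge y\ge1}xy\,\pi_2^{(\tau_2/\tau_1)}(x,y).
\end{aligned}
$$

The first line combines three cases listed in [12]. In the case $j<i$, the factor $p^{(\tau_2)}(j)$ is misprinted there as $p^{(\tau_2)}(i)$.

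The second result contains Theorem 4.2 of [12], with (C3) read as above.

THEOREM 4.2. *Assume (C1), (C2′) and (C3), and let $0<\sigma<\phi<\infty$. With $h_i(\tau)=\partial p^{(\tau)}(i)/\partial\tau$,*

$$
(\hat e_{0,n},\dots,\hat e_{m,n})\Rightarrow(e_0-h_0\bar e,\dots,e_m-h_m\bar e)\qquad\text{in }D([\sigma,\phi],\mathbb R^{m+1}).
$$

In Corollaries 4.1 and 4.2 of [12], the limit laws of the estimators of $\pi$ and $\theta$ are deduced from this conclusion by the delta method and continuous mapping. That step is unaffected and is not repeated here.

**5. Proofs.** For a function $f$ on a compact interval, $\|f\|$ is the supremum norm and $w(f,\delta)=\sup_{|t-t'|\le\delta}|f(t)-f(t')|$. The letter $K$ stands for various constants. They are absolute in Lemmas 5.1 and 5.2, and afterwards they never depend on $n$, $i$, $M$ or $\delta$.

Besides (3.1) and Doob's inequality, we use two textbook facts.

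- *Covariance inequality* [8, Theorem 17.2.1]. If complex random variables $\xi,\zeta$ of modulus at most 1 are measurable with respect to $\mathcal A,\mathcal B$, respectively, then $|\mathbb E\xi\zeta-\mathbb E\xi\,\mathbb E\zeta|\le16\,\alpha(\mathcal A,\mathcal B)$.
- *Convergence criterion* [2, Theorems 15.1 and 15.5]. Let $W_n$ be random elements of $D([0,\phi],\mathbb R^d)$ whose finite-dimensional laws converge. If $\lim_{\delta\downarrow0}\limsup_n\mathbb P(w(W_n,\delta)>\varepsilon)=0$ for every $\varepsilon>0$, then $W_n$ converges weakly to a process with continuous paths.

PROOF OF PROPOSITION 3.1. By (C2.a) with $n=1$, the function $v\mapsto\bar F(F^{\leftarrow}(1-v))$ is Lipschitz on $(0,\phi\wedge1)$. An atom of $F$ at $x$ would make this function jump at $v=\bar F(x-)$. Hence $F$ has no atom with $\bar F(x-)<\phi\wedge1$. For large $n$ the point $x_0=u_n(1)$ satisfies $0<\bar F(x_0)<\phi\wedge1$, which proves (a).

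Since $u_{r_n}(\tau)=u_n(n\tau/r_n)$, condition (C2.b) gives the bound in (b), with $a_n=\alpha_{l_n}$, for events that involve finitely many levels. Such events form generating algebras, so the bound extends to the $\sigma$-fields by approximation. By (C2.c), $l_n=o(r_n)$ and $k_na_n\to0$. □

We next record two standard bounds for the uniform empirical process

$$
B(u)=k^{-1/2}\sum_{j=1}^k\bigl(1_{\{U_j\le u\}}-u\bigr),\qquad 0\le u\le1,
$$

where $U_1,\dots,U_k$ are independent and uniform on $(0,1)$.

LEMMA 5.1. *We have $\mathbb E\sup_{u\le v}|B(u)|\le K\sqrt v$ for $0<v\le1$, and $\mathbb E\,w(B,v)\le K(v+1/k)^{1/4}$ for $v>0$.*

PROOF. Let $v\le1/2$. The process $B(u)/(1-u)$ is a martingale on $[0,v]$, and $\mathbb EB(v)^2\le v$, $\mathbb EB(v)^4\le3v^2+v/k$. Moreover, $B$ has stationary increments. By Doob's inequality, the oscillation of $B$ over any interval of length at most $v$ has second moment at most $Kv$ and fourth moment at most $K(v^2+v/k)$.

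The first assertion follows, after cutting $[0,v]$ in two if $v>1/2$. It implies the second when $v>1/2$. When $v\le1/2$, cut $[0,1]$ at the multiples of $v$. Then $w(B,v)$ is at most twice the largest of $\lceil1/v\rceil$ oscillations, so $\mathbb E\,w(B,v)^4\le K(v+1/k)$. □

The following lemma transfers these bounds to dependent variables. It is the main step.

LEMMA 5.2. *Let $T_1,\dots,T_k$ be identically distributed with values in $[0,\phi]$. Suppose that $H(t)=\mathbb P(T_1<t)$ is 1-Lipschitz on $[0,\phi]$ and that, for some $0<\alpha\le1/k$,*

$$
|\mathbb P(A\cap\{T_j<t\})-\mathbb P(A)H(t)|\le\alpha \tag{5.1}
$$

*for all $j\le k$, $t\in[0,\phi]$ and $A\in\sigma(T_1,\dots,T_{j-1})$. Put $p=H(\phi)$ and*

$$
G(t)=k^{-1/2}\sum_{j=1}^k\bigl(1_{\{T_j<t\}}-H(t)\bigr),\qquad 0\le t\le\phi.
$$

*Then, for all $\delta>0$,*

$$
\mathbb E\|G\|\le K\sqrt p,\qquad \mathbb E\,w(G,\delta)\le K\bigl((\delta+k^{-1/2})^{1/4}+\sqrt{k\alpha}\,\bigr).
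$$

PROOF. If $p=0$, then $G=0$ a.s., so let $p>0$. The left side of (5.1) never exceeds $p$, so we may also assume $\alpha\le p$.

Only the joint law of the $T_j$ matters. We may therefore generate them successively from $U_1,\dots,U_k$, taking for $T_j$ the $U_j$-quantile of its conditional law given $T_1,\dots,T_{j-1}$. Fix $t$ and let $H_j(t)=\mathbb P(T_j<t\mid T_1,\dots,T_{j-1})$. Then $H_j(t)$ is independent of $U_j$ and has mean $H(t)$, and $\{T_j<t\}=\{U_j\le H_j(t)\}$ a.s. Hence

$$
\mathbb E\bigl|1_{\{T_j<t\}}-1_{\{U_j\le H(t)\}}\bigr|=\mathbb E|H_j(t)-H(t)|=2\,\mathbb E(H_j(t)-H(t))^+\le2\alpha,
$$

by (5.1) with $A=\{H_j(t)>H(t)\}$. Summing over $j$ gives

$$
\mathbb E|G(t)-B(H(t))|\le2\sqrt k\,\alpha. \tag{5.2}
$$

Let $L=\lceil\sqrt{p/\alpha}\,\rceil$ and $\eta=p/L$. Then $L\le2\sqrt{p/\alpha}$ and $\eta\le\sqrt{p\alpha}\le k^{-1/2}$. Since $H$ is continuous and $H(0)=0$, there are points $0=t_0<\dots<t_L=\phi$ with $H(t_\nu)=\nu\eta$. Define

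$$
R=\sqrt k\,\eta+\sum_{\nu=1}^{L}|G(t_\nu)-B(\nu\eta)|.
$$

By (5.2),

$$
\mathbb ER\le\sqrt k\,\eta+2L\sqrt k\,\alpha\le5\sqrt{pk\alpha}. \tag{5.3}
$$

The function $G+\sqrt k\,H$ is nondecreasing and $G(0)=B(0)=0$. Therefore

$$
B((\nu-1)\eta)-R\le G(t)\le B(\nu\eta)+R,\qquad t_{\nu-1}\le t\le t_\nu.
$$

Both arguments of $B$ lie in $[0,p]$ and are within $\eta$ of $H(t)$. As $H$ is 1-Lipschitz, we obtain

$$
\|G\|\le\sup_{u\le p}|B(u)|+R,\qquad w(G,\delta)\le w(B,\delta+2\eta)+2R.
$$

Now take expectations and use Lemma 5.1 and (5.3), recalling that $k\alpha\le1$ and $p\le1$. □

We return to the blocks and assume (C2′). Fix $\phi>0$, and take $n$ so large that $\phi<r_n\bar F(x_0)$, $l_n<r_n$, $k_n\ge2$ and $k_na_n\le1$. Put $V_s=r_n\bar F(X_s)$. For each rational $y$, the event $\{X_s>y,\ F(X_s)=F(y)\}$ is null. Off a single null set we thus have, for all $s$ and all real $x$,

$$
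X_s>x\iff V_s<r_n\bar F(x). \tag{5.4}
$$

By (C2′)(a), $r_n\bar F(u_{r_n}(\tau))=\tau$ for $0<\tau\le\phi$. Consequently

$$
Y_j(\tau)=\#\{s\in I_j:V_s<\tau\},\qquad \mathbb EY_j(\tau)=\tau,\qquad 0\le\tau\le\phi. \tag{5.5}
$$

For a function $g$ on $\{0,1,2,\dots\}$ and an integer $M\ge0$, write $g^M(x)=g(x\wedge M)$. Let $\varepsilon_M=\sum_{i>M}i^{-\rho/2}$, which tends to 0 because $\rho>2$.

LEMMA 5.3. *Assume (C0.b) and (C2′), and let $g$ be Lipschitz. Then, on $[0,\phi]$,*

$$
\mathbb E\bigl\|Z_n^g-Z_n^{g^M}\bigr\|\le K\varepsilon_M \tag{5.6}
$$

*and*

$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb E\,w(Z_n^g,\delta)=0. \tag{5.7}
$$

PROOF. For $i\ge1$, let $T_{i,j}$ be the minimum of $\phi$ and the $i$th smallest of the $V_s$, $s\in I_j$. If $i>r_n$, put $T_{i,j}=\phi$. By (5.5), $\{T_{i,j}<\tau\}=\{Y_j(\tau)\ge i\}$ for $\tau\in[0,\phi]$. Hence

$$
Z_n^g=\sum_{i\ge1}\bigl(g(i)-g(i-1)\bigr)G_{i,n}, \tag{5.8}
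$$

where

$$
G_{i,n}(\tau)=\frac1{\sqrt{k_n}}\sum_{j=1}^{k_n}\bigl(1_{\{T_{i,j}<\tau\}}-\mathbb P(T_{i,j}<\tau)\bigr).
$$

The coefficients in (5.8) are bounded, and the first $M$ terms add up to $Z_n^{g^M}$.

Fix $i$. We apply Lemma 5.2 to the $T_{i,j}$ with $j$ odd, and then to those with $j$ even. Blocks of equal parity are more than $l_n$ apart, so (5.1) holds with $\alpha=a_n$. The Lipschitz condition holds because

$$
\mathbb P(t'\le T_{i,1}<t)\le\mathbb E\bigl(Y_1(t)-Y_1(t')\bigr)=t-t',\qquad 0\le t'\le t\le\phi.
$$

By (C0.b) and Markov's inequality, $p=\mathbb P(Y_1(\phi)\ge i)\le Ki^{-\rho}$. Adding the odd and even parts, and using $k_n\to\infty$ and $k_na_n\to0$, we get

$$
\mathbb E\|G_{i,n}\|\le Ki^{-\rho/2},\qquad \limsup_{n\to\infty}\mathbb E\,w(G_{i,n},\delta)\le K\delta^{1/4}.
$$

Summing the first bound over $i>M$ proves (5.6). Together with the second bound for $i\le M$, this gives

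$$
\limsup_{n\to\infty}\mathbb E\,w(Z_n^g,\delta)\le K(M\delta^{1/4}+\varepsilon_M).
$$

Let $\delta\downarrow0$ and then $M\to\infty$. □

The bound (5.6) also reduces the finite-dimensional problem to bounded summands.

LEMMA 5.4. *Assume (C1) and (C2′). Let $g_1,\dots,g_d$ be Lipschitz and $\tau_1,\dots,\tau_d\in(0,\phi]$. Then $S_n=\sum_{\nu=1}^dZ_n^{g_\nu}(\tau_\nu)$ converges in law to a centered normal variable with variance*

$$
v=\sum_{\nu,\nu'=1}^d\operatorname{Cov}\bigl(g_\nu(N^{(\tau_\nu)}),\,g_{\nu'}(N^{(\tau_{\nu'})})\bigr),
$$

*each covariance being computed under the bivariate law in (3.1).*

PROOF. Suppose first that the $g_\nu$ are bounded. Write $S_n=k_n^{-1/2}\sum_j(\xi_j-\mathbb E\xi_j)$, where $\xi_j=\sum_\nu g_\nu(Y_j(\tau_\nu))$. Define $\xi_j'$ and $S_n'$ in the same way, leaving the last $l_n$ observations of each block out of the counts.

The differences $\xi_j-\xi_j'$ are uniformly bounded, and each is nonzero with probability at most $\phi l_n/r_n$. Use the Cauchy–Schwarz inequality for equal or adjacent blocks and the covariance inequality for all other pairs. This gives

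$$
\mathbb E(S_n-S_n')^2\le K\bigl(l_n/r_n+k_na_n\bigr)\to0.
$$

Also $\operatorname{Var}\xi_1'=\operatorname{Var}\xi_1+o(1)\to v$, by (3.1). The shortened blocks are more than $l_n$ apart. Applying the covariance inequality $k_n-1$ times, and then Taylor's formula to the bounded variable $\xi_1'$, we find for real $z$ that

$$
\begin{aligned}
\mathbb Ee^{\mathrm izS_n'}&=\Bigl(\mathbb Ee^{\mathrm iz(\xi_1'-\mathbb E\xi_1')/\sqrt{k_n}}\Bigr)^{k_n}+O(k_na_n)\\
&=\Bigl(1-\frac{z^2v+o(1)}{2k_n}\Bigr)^{k_n}+o(1)\to e^{-z^2v/2}.
\end{aligned}
$$

This settles the bounded case.

In general, let $v_M$ be the variance associated with $g_1^M,\dots,g_d^M$. The bounded case and (5.6) show that

$$
\limsup_{n\to\infty}\bigl|\mathbb Ee^{\mathrm izS_n}-e^{-z^2v_M/2}\bigr|\le K|z|\varepsilon_M.
$$

Since each $N^{(\tau)}$ is square integrable, $v_M\to v$ by dominated convergence. Let $M\to\infty$. □

PROOF OF THEOREM 4.1. Each coordinate of $E_{m,n}$ vanishes at 0 and has the form $Z_n^g$, where $g$ is $1_{\{i\}}$ or the identity. These functions are Lipschitz. By Lemma 5.4 and the Cramér–Wold device, the finite-dimensional laws converge to centered Gaussian laws. By (5.7) and the convergence criterion, $E_{m,n}$ converges weakly on $[0,\phi]$ to a process with continuous paths. The limit laws are consistent as $\phi$ varies, and so define $E_m$ on $[0,\infty)$.

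By Lemma 5.4, the coordinates of the limit associated with $g$ at $\tau_1$ and with $\tilde g$ at $\tau_2$ have covariance $\operatorname{Cov}(g(N^{(\tau_1)}),\tilde g(N^{(\tau_2)}))$. Since $\mathbb EN^{(\tau)}=\tau$, this gives the first three formulas. The fourth is the covariance of the two components of the compound Poisson vector in (3.1). □

PROOF OF THEOREM 4.2. We use the preceding results on $[0,2\phi]$. All $o_P$ and $O_P$ terms are uniform in $\tau\in[\sigma,\phi]$.

Put $\hat\tau=r_n\bar F(\hat u_{r_n}(\tau))$. This is the $(\lfloor k_n\tau\rfloor+1)$th smallest of $V_1,\dots,V_{k_nr_n}$. Whether or not there are ties,

$$
\#\{s\le k_nr_n:V_s<\hat\tau\}\le k_n\tau<\#\{s\le k_nr_n:V_s\le\hat\tau\}. \tag{5.9}
$$

By (5.5), $\#\{s\le k_nr_n:V_s<t\}=k_nt+\sqrt{k_n}\,\bar e_n(t)$ for $0\le t\le2\phi$. By Theorem 4.1, $\|\bar e_n\|=O_P(1)$. We may therefore work on the event $\{\|\bar e_n\|<\phi\sqrt{k_n}\}$, whose probability tends to 1. On this event the count at $t=2\phi$ exceeds $k_n\phi$, so $\hat\tau<2\phi$ for all $\tau\le\phi$. Then (5.9) yields

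$$
\bar e_n(\hat\tau)\le\sqrt{k_n}\,(\tau-\hat\tau)\le\bar e_n(\hat\tau+).
$$

It follows first that $\hat\tau-\tau=O_P(k_n^{-1/2})$ and then, by (5.7), that

$$
\sqrt{k_n}\,(\hat\tau-\tau)=-\bar e_n(\tau)+o_P(1). \tag{5.10}
$$

By (5.4) and (5.5), the $j$th block has exactly $Y_j(\hat\tau)$ values above $\hat u_{r_n}(\tau)$. Hence

$$
\hat e_{i,n}(\tau)=e_{i,n}(\hat\tau)+b_{i,n}(\hat\tau)+\sqrt{k_n}\,\bigl(p^{(\hat\tau)}(i)-p^{(\tau)}(i)\bigr). \tag{5.11}
$$

The first term is $e_{i,n}(\tau)+o_P(1)$, by (5.7). The second is $o_P(1)$ by (C3), since with probability tending to 1 all the $\hat\tau$ lie in $[\sigma/2,2\phi]$. The function $\tau\mapsto p^{(\tau)}(i)$ is smooth by (1.1), so Taylor's formula and (5.10) show that the third term is $-h_i(\tau)\bar e_n(\tau)+o_P(1)$. Thus

$$
\hat e_{i,n}=e_{i,n}-h_i\bar e_n+o_P(1),\qquad 0\le i\le m,
$$

and the assertion follows from Theorem 4.1 and the continuous mapping theorem. □

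## REFERENCES

[1] BERGHAUS, B. and BÜCHER, A. (2018). Weak convergence of a pseudo maximum likelihood estimator for the extremal index. *Ann. Statist.* **46** 2307–2335.

[2] BILLINGSLEY, P. (1968). *Convergence of Probability Measures*. Wiley, New York.

[3] BÜCHER, A. and JENNESSEN, T. (2022). Statistical analysis for stationary time series at extreme levels: New estimators for the limiting cluster size distribution. *Stochastic Process. Appl.* **149** 75–106. arXiv:2011.04733.

[4] DEDECKER, J., KROLL, M., MERLEVÈDE, F. and WENDLER, M. (2026). The empirical process of strongly mixing data. Preprint, arXiv:2612.26461.

[5] DEDECKER, J. and PRIEUR, C. (2004). Coupling for $\tau$-dependent sequences and applications. *J. Theoret. Probab.* **17** 861–885.

[6] DREES, H. and ROOTZÉN, H. (2010). Limit theorems for empirical processes of cluster functionals. *Ann. Statist.* **38** 2145–2186.

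[7] HSING, T., HÜSLER, J. and LEADBETTER, M. R. (1988). On the exceedance point process for a stationary sequence. *Probab. Theory Related Fields* **78** 97–112.

[8] IBRAGIMOV, I. A. and LINNIK, YU. V. (1971). *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff, Groningen.

[9] PELIGRAD, M. (2002). Some remarks on coupling of dependent random variables. *Statist. Probab. Lett.* **60** 201–209.

[10] PERFEKT, R. (1994). Extremal behaviour of stationary Markov chains with applications. *Ann. Appl. Probab.* **4** 529–548.

[11] RIO, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, Berlin.

[12] ROBERT, C. Y. (2009). Inference for the limiting cluster size distribution of extreme values. *Ann. Statist.* **37** 271–310. arXiv:0810.1150.

[13] ROOTZÉN, H. (2009). Weak convergence of the tail empirical process for dependent sequences. *Stochastic Process. Appl.* **119** 468–490.

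[14] ROSENBLATT, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* **23** 470–472.

[15] SHAO, Q.-M. and YU, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. *Ann. Probab.* **24** 2098–2127.

[16] VAN DER VAART, A. W. (1996). New Donsker classes. *Ann. Probab.* **24** 2128–2140.

[17] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[18] VERVAAT, W. (1972). Functional central limit theorems for processes with positive drift and their inverses. *Z. Wahrsch. Verw. Gebiete* **23** 245–253.
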